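# Upsampling Improves In-distribution Generalization of Cubic CNNs Only When Features Cross, and One Shot Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Which test errors can a network reach if we may reweight its training examples in any way we like? We answer this question for the two-layer cubic CNN that Nguyen, Haddad, Gan and Mirzasoleiman used to motivate their upsampling method USEFUL, with any fixed number of features. In high dimension, we prove that every reweighting schedule is confined to one packing polytope, and that fixed weights select its weighted max-min fair point. For generic feature strengths, this determines the test error and has two consequences. (i) Duplicating examples once, before training, is as good as the best adaptive schedule. (ii) Reweighting can help only if two features *cross*, meaning that they occur together and each also occurs without the other. Conversely, whenever two features cross, upsampling helps for an open set of strengths. The distribution for which USEFUL was designed has no crossing, and no reweighting improves on gradient descent there. On a distribution with three features, we prove that USEFUL, including its clustering step, lowers the test error from 1/8 to 0.

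## 1 Introduction

Nguyen et al. [1] found that changing the distribution of a clean training set can improve accuracy on the original distribution. Their method, USEFUL, clusters the network's outputs early in training, duplicates the high-loss cluster, and restarts. Its motivation is an analysis of a two-layer CNN with a fast-learnable and a slow-learnable feature. In that model, strengthening the slow feature makes a step of gradient descent (GD) resemble a step of sharpness-aware minimization (SAM) [2].

However, duplicating an example does not strengthen any one of its features. It repeats all of them, together with the example's noise. This certainly changes *when* a feature is learned. We ask whether it can change *which* features are learned before the remaining examples are memorized, and what the best possible reweighting achieves.

We show that each feature and each noise patch is learned once it has absorbed a certain total amount of gradient, and that it absorbs almost nothing afterwards. These capacities do not depend on the example weights. An example sends the same amount to all of its patches, as a flow in a communication network does to all links on its route. Training therefore solves a packing problem, and the weights only decide which maximal packing is found.

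This gives a lower bound on the test error that holds for all schedules and stopping times. A single round of duplication attains the bound. The bound equals the error of ordinary GD whenever any two features have nested or disjoint supports, and for any other pattern of supports there are strengths at which it is smaller. With two crossing features, the examples worth duplicating can be *easy* ones, namely those that contain both features.

## 2 Related Works

**Upsampling slow-learnable examples.** The theorems of [1] compare early learning speeds and single gradient steps. Nguyen et al. [3] show, also for early training, that duplication amplifies noise more than synthetic augmentation does. Gangavarapu et al. [4] compare the learning times of GD and SAM in linear attention. These results do not determine the test error after upsampling.

**Importance weighting.** The effect of example weights often fades with training [5]. This has been explained through weakly regularized margins [6], for linear and very wide models [7], and for unconstrained features [8]. Polynomially tailed losses restore the effect [9]. We keep the logistic loss and characterize, in a feature-learning model, the data on which the effect persists.

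**Feature learning.** Cao et al. [10] locate the threshold between learning one feature and memorizing noise, up to logarithmic factors, for ReLU$^q$ networks. We use their signal–noise decomposition and their idea of bounding its coefficients logarithmically. Our conservation law sharpens the tensor-power estimates of Allen-Zhu and Li [11]. Accumulated loss derivatives also serve as dual variables for diagonal linear networks [12, 13], and suppression of one feature by another is known as gradient starvation [14].

**Fair allocation.** Progressive filling and the bottleneck characterization of max-min fairness are classical [15]. So is the special role of laminar constraints, which define polymatroids [16]. Our contribution is to show that these objects govern reweighted training.

**Distinction from Existing Settings.** (1) *Data mixing.* Medvedev et al. [17] show that drawing fresh samples in mismatched proportions is generically helpful. Our sample is fixed. (2) *Benefits of SAM.* SAM can outperform SGD in other regimes [18]. We cover radii up to the initialization scale, which includes the range analyzed in [1].

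## 3 Theoretical Analysis: Reweighting Selects a Point of a Fixed Polytope

Sec. 3.1 gives the data and the model, Sec. 3.2 the training algorithms, and Sec. 3.3 the results.

### 3.1 Theoretical Settings

**Definition 3.1 (Data distribution).** Fix $K$, a family $\mathcal S$ of subsets of $[K]$ called *types*, and probabilities $\pi_S>0$ for $S\in\mathcal S$. Let $v_1,\dots,v_K\in\mathbb R^d$ be orthonormal, with strengths $\beta_k\in(0,1]$. An example has a uniform label $y\in\{\pm1\}$, an independent type $S\sim\pi$, and $K+1$ patches.

- **Features.** Patch $k$ is $y\beta_kv_k$ if $k\in S$, and $0$ otherwise.
- **Noise.** The last patch is an independent $\xi\sim\mathcal N(0,\Pi/d)$, where $\Pi$ projects onto the orthogonal complement of the features.

The distribution $\mathcal D(\beta_e,\beta_d,\alpha)$ of [1] has types $\{e,d\}$ and $\{d\}$, with probabilities $\alpha$ and $1-\alpha$. We have rescaled its noise level to $1$.

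**Two-layer nonlinear CNN.** As in [1],
$$f(x;W)=\sum_{j=1}^J\sum_{p=1}^{K+1}\langle w_j,x^{(p)}\rangle^3,$$
and $W^0$ has independent $\mathcal N(0,\sigma_0^2)$ entries. The test error is $\mathrm{Err}(W)=\Pr[yf(x;W)\le0]$, always under the original distribution.

### 3.2 Empirical Risk Minimization: Arbitrary Schedules

Given $N$ independent examples, let $\mathcal L_i(W)=\log(1+e^{-y_if(x_i;W)})$. The *training loss* is $\frac1N\sum_i\mathcal L_i$. A *schedule* is any sequence of updates
$$W^{t+1}=W^t-\eta\sum_{i=1}^Np_i^t\,\nabla\mathcal L_i(W^t+E_i^t),\qquad p_i^t\ge0,\quad\sum_ip_i^t\le1,\quad\|E_i^t\|_F\le\sigma_0.\tag{1}$$
The weights and perturbations may depend on anything, including the hidden types and $W^0$. This covers GD, mini-batch SGD, learning rate decay, upsampling, pruning, curricula, and normalized SAM with radius at most $\sigma_0$.

**Assumption 3.2 (Scaling).** Let $R=\log d$. As $d\to\infty$, we have $N\to\infty$ and
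$$\log^2N\le J\le\sqrt N,\qquad\frac{NR^2}{\sqrt d}\le\sigma_0\le\frac1{(JR)^2},\qquad\eta\le R^{-4},\qquad\frac1{N\beta_k^3}\to c_k\in[0,\infty).$$
We consider iterations $t\le T=e^{R^2}/\eta$.

We call $c_k$ the *capacity* of feature $k$. The conditions on $\sigma_0$ are of the kind used in [10]. For polylogarithmic $N$ and $J$, they allow the choice $\sigma_0^2=\mathrm{polylog}(d)/d$ of [1].

All statements about training hold on one event of probability $1-o(1)$, which depends only on the sample and $W^0$.

### 3.3 Comparing Uniform, One-shot & Adaptive Weights

**Definition 3.3 (Capacity polytope).** Let
$$L_k(u)=\sum_{S\ni k}\pi_Su_S,\qquad\mathcal P=\{u\in[0,1]^{\mathcal S}:L_k(u)\le c_k\text{ for all }k\}.$$
The *tight* features at $u$ are $G(u)=\{k:L_k(u)=c_k\}$. For $F\subseteq[K]$, put
$$\mathrm{err}(F)=\frac12\sum_{S\cap F=\emptyset}\pi_S,\qquad\mathrm{err}^\star=\min_{u\in\mathcal P}\mathrm{err}(G(u)).$$
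A set $F$ is *complete* if some $u\in\mathcal P$, called a witness, has $F\subseteq G(u)$ and $u_S=1$ for every type disjoint from $F$.

The coordinate $u_S$ will be the total gradient weight spent on an example of type $S$, in units of the amount needed to memorize its noise.

**Theorem 3.4 (Limits of every schedule).** *Uniformly over all schedules and all $t\le T$,*
$$\mathrm{Err}(W^t)\ge\mathrm{err}^\star-o(1).$$
*If the training loss at $W^t$ is $o(1)$, then also $\mathrm{Err}(W^t)\le\max_{F\text{ complete}}\mathrm{err}(F)+o(1)$.*

Next, fix a weight $q_S>0$ for each type. *Progressive filling* starts from $u=0$ and raises each $u_S$ at speed $q_S$. It freezes $u_S$ when $u_S=1$ or when a feature in $S$ becomes tight. Its endpoint $u(q)$ is the weighted max-min fair point of $\mathcal P$.

A feature $k\in S\cap G(u)$ is a *bottleneck* of $S$ if $u_S/q_S=\max_{S'\ni k}u_{S'}/q_{S'}$. We call $u(q)$ *regular* if every tight feature is the only bottleneck of some type with $u_S<1$. For each $q$, this holds for Lebesgue-almost every $c$ (Lemma B.2).

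**Theorem 3.5 (Feature learning is max-min fair).** *Let $p^t$ be the probability vector with $p_i^t\propto q_{S_i}\,g(y_if(x_i;W^t))$, where $g$ is a fixed continuous function bounded between positive constants. For all $t\in[N/(\eta\sigma_0),T]$, the training loss is $o(1)$ and $\mathrm{Err}(W^t)\ge\mathrm{err}(G(u(q)))-o(1)$. If $u(q)$ is regular, then*
$$\mathrm{Err}(W^t)=\mathrm{err}(G(u(q)))+o(1).$$
*The same holds if $o(N)$ of the factors $q_{S_i}$ are replaced by arbitrary numbers in a fixed compact subset of $(0,\infty)$.*

**Discussion.** Ordinary GD is the case $q\equiv1$, $g\equiv1$, $E_i^t=0$. Integer weights $q$ with $g\equiv1$ describe a training set with duplicates. The limit does not depend on $g$, because all examples that are not yet fitted have nearly the same loss.

**Theorem 3.6 (One-shot upsampling is optimal).** *For almost every $c$ and every complete $F$, there are positive integers $q_S$, depending only on $(\pi,c,F)$, with the following property. GD on the training set with $q_S$ copies of each example of type $S$ has test error $\mathrm{err}(F)+o(1)$ for all $t\in[N/(\eta\sigma_0),T]$. In particular, one-shot upsampling attains $\mathrm{err}^\star$.*

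**Discussion.** The factor that matches SAM in [1] changes at every iteration, which suggests that multi-stage upsampling should be better. In this model it is not. A schedule that knows the initialization and chooses its stopping time gains only $o(1)$ over fixed duplication counts.

The *support* of feature $k$ is $\mathcal S_k=\{S\in\mathcal S:k\in S\}$. Two features *cross* if their supports intersect and neither contains the other.

**Theorem 3.7 (Reweighting can help exactly when features cross).**

1. *Suppose no two features cross. For almost every $c$, every schedule that reaches training loss $o(1)$ has test error $\mathrm{err}^\star+o(1)$ at that time. Hence no schedule improves on ordinary GD by more than $o(1)$.*
2. *Suppose features $1$ and $2$ cross, and let $\lambda>1$. For a nonempty open set of $c$, upweighting by $\lambda$ the examples that contain both features lowers the limiting test error of GD by $\frac12\pi(\mathcal S_2\setminus\mathcal S_1)$.*

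**Corollary 3.8 (The distribution of [1]).** *Consider $\mathcal D(\beta_e,\beta_d,\alpha)$ with $0\le c_e<\alpha<1$.*

1. *If $c_d>c_e+1-\alpha$, every schedule has test error at least $(1-\alpha)/2-o(1)$ at all times $t\le T$. Its error is $(1-\alpha)/2+o(1)$ whenever the training loss is $o(1)$.*
2. *If $c_d<c_e+1-\alpha$, every schedule has test error $o(1)$ whenever the training loss is $o(1)$.*

**Discussion.** The slow feature is thus learned at the sharp sample size
$$N^\star=\frac{\beta_d^{-3}-\beta_e^{-3}}{1-\alpha},$$
which no reweighting can lower. This is consistent with the one-shot upsampling theorem of [1]. That theorem increases $\beta_d$, which changes $\mathcal P$, whereas duplication leaves $\mathcal P$ unchanged. All proofs are in Appendix A.

## 4 Method: Choosing Which Examples to Upsample

**Upsampling the high-loss cluster.** USEFUL trains with uniform weights up to a separating iteration $t^*$. It then minimizes the 2-means objective on the outputs within each class, duplicates the cluster with higher average loss, and restarts from $W^0$. Let $\kappa=3\eta\sigma_0\sqrt{2\log J}$.

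**Theorem 4.1 (Test error of USEFUL).** *Suppose $u(\mathbf 1)$ is regular. Suppose that in uniform filling a single feature $e$, absent from some type, becomes tight first, at a time $\tau_e<1$. Choose $\tau^*\in(\tau_e,1)$ before any other feature becomes tight, and let $t^*=\lceil2N\tau^*/\kappa\rceil$.*

*Then, up to $o(N)$ examples, USEFUL duplicates exactly the examples without $e$. Hence Theorem 3.5 applies to its output, with $q_S=1$ for $e\in S$ and $q_S=2$ otherwise. Moreover:*

1. *If $K=2$, USEFUL never lowers the limiting test error, and it can raise it.*
2. *For a distribution with $K=3$, USEFUL lowers the limiting test error from $1/8$ to $0$.*

**Upsampling optimally.** When the types and $(\pi,c)$ are known, the proof of Theorem 3.6 gives optimal counts in three steps.

1. Test each $F\subseteq[K]$ for completeness by linear programming. Among the complete sets of least error, choose one that is minimal under inclusion.
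2. Find a witness $u>0$ with $G(u)=F$ and with $u_S<1$ for all types that meet $F$.
3. Duplicate the types in proportions sufficiently close to $u$.

The first step takes time exponential in $K$. The underlying problem is hard when $K$ is part of the input.

**Proposition 4.2 (Hardness).** *Given $\mathcal S$ and rational $(\pi,c)$, deciding whether $\mathrm{err}^\star=0$ is NP-hard, even if every type has at most three features.*

## 5 Toy Datasets

The following values are exact limits obtained by progressive filling, not simulations. All listed points are regular. In each dataset, uniform training learns feature 1 first.

- **A.** Types $\{1\},\{1,2\},\{2\}$ with equal probabilities, and $3c=(0.9,1.5)$.
- **B.** The same types with $\pi=(0.1,0.4,0.5)$, and $c=(0.3,0.56)$.
- **C.** Types $\{1,2\},\{1,3\},\{2\},\{3\}$ with equal probabilities, and $4c=(1,1.2,1.55)$.

| Data | Weights $q$ | $u(q)$ | Learned features | Test error |
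|---|---|---|---|---|
| A | uniform | (0.45, 0.45, 1) | 1 | 1/6 |
| A | USEFUL: (1, 1, 2) | (0.45, 0.45, 1) | 1 | 1/6 |
| A | (1, 2, 1) | (0.3, 0.6, 0.9) | 1, 2 | 0 |
| B | uniform | (0.6, 0.6, 0.64) | 1, 2 | 0 |
| B | USEFUL: (1, 1, 2) | (1, 0.4, 0.8) | 2 | 1/20 |
| C | uniform | (0.5, 0.5, 0.7, 1) | 1, 2 | 1/8 |
| C | USEFUL: (1, 1, 2, 2) | (0.4, 0.55, 0.8, 1) | 2, 3 | 0 |

**Results.** In A, the hard examples already contribute all they can before they are memorized. The gain comes from spending more of the fast feature's capacity on easy examples that also carry the slow feature. In B, upsampling lets feature 2 starve feature 1. In C, the same starvation is beneficial: it keeps type $\{1,3\}$ unfitted long enough for feature 3 to be learned.

## 6 Conclusion

For a high-dimensional cubic CNN with generic feature strengths, we determined the best test error that reweighting a fixed sample can achieve. One round of duplication attains it, and it can beat uniform training only when features cross. The results are asymptotic and concern small steps without momentum, weight decay or augmentation. They do not cover large SAM radii or the low-dimensional experiments of [1]. Whether crossing features explain the gains of upsampling on natural images remains an empirical question.

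## A Formal Proofs

**Notation.** We work on the event of Lemma B.1, with $d$ large. A *patch index* $a$ is either a feature $k$, with $z_k=\beta_kv_k$, or an example $i$, with $z_i=y_i\xi_i$. Example $i$ has the patches $A_i=S_i\sqcup\{i\}$, and its margin is
$$y_if(x_i;W)=\sum_{a\in A_i}\sum_j\langle w_j,z_a\rangle^3.$$
Let $l_i^t=\mathrm{sigmoid}(-y_if(x_i;W^t+E_i^t))$, and let $E^t_{ij}$ be column $j$ of $E_i^t$. Define nondecreasing sequences by $h_{ja}^0=\langle w_j^0,z_a\rangle$ and
$$h_{ja}^{t+1}=h_{ja}^t+3\eta\|z_a\|^2\sum_{i:a\in A_i}p_i^tl_i^t\,\langle w_j^t+E_{ij}^t,z_a\rangle^2.\tag{2}$$
By (1),
$$w_j^t=w_j^0+\sum_a(h_{ja}^t-h_{ja}^0)\,z_a/\|z_a\|^2.\tag{3}$$
Put $H_a^t=\max_jh_{ja}^t$ and $M_a^t=\sum_j(h_{ja}^t)^3$. Lemma B.1 gives $\|z_a\|\le2$, $H_a^0>0$ and $|h_{ja}^0|\le J^{-2}$. Hence
$$(H_a^t)^3-J^{-5}\le M_a^t\le J(H_a^t)^3.\tag{4}$$
We say that $a$ is *learned* at time $t$ if $H_a^t\ge1/J$. All estimates in Lemmas A.1–A.3 are uniform over schedules and $t\le T$.

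### A.1 Proof of Theorem 3.4

**Lemma A.1 (Decoupling).** *We have $H_a^t\le2R$. For every $E$ with columns $E_j$ and $\|E\|_F\le\sigma_0$,*
$$|\langle w_j^t+E_j,z_a\rangle-h_{ja}^t|\le2\sigma_0\|z_a\|,\qquad y_if(x_i;W^t+E)=\sum_{a\in A_i}M_a^t+O(1/J).\tag{5}$$

*Proof.* Suppose $H_a^s\le2R$ for all $a$ and all $s\le t$. We first derive (5) at these times. By (3), $\langle w_j^s,z_a\rangle-h_{ja}^s$ is zero for a feature. For a noise patch it is $O(NR\sqrt{R/d})=o(\sigma_0)$. The perturbation adds at most $\sigma_0\|z_a\|$, which gives the first estimate. Cubing and summing produces an error $O(JR^2\sigma_0)=O(1/J)$, which gives the second.

Each of these steps raises $h_{ja}$ by $O(\eta R^2)=o(1)$. If $h_{ja}^s\ge R$, then by (4) and (5) every example containing $a$ has perturbed margin at least $R^3-1$. Such steps together raise $h_{ja}$ by $O(T\eta R^2e^{-R^3})=o(1)$. Thus $h_{ja}^{t+1}\le R+o(1)$, which closes the induction. ∎

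In particular, every margin is at least $-o(1)$, and an example with no learned patch has margin $o(1)$.

Define the *load* of an example and the *progress* of a patch by
$$u_i^t=\kappa\sum_{s<t}p_i^sl_i^s,\qquad\varphi_a^t=1-H_a^0/H_a^t\in[0,1),$$
where $\kappa=3\eta\sigma_0\sqrt{2\log J}$. A learned patch has $\varphi_a^t\ge1-1/J$.

**Lemma A.2 (Conservation law).** *Let $\nu_a^t=3\eta\|z_a\|^2\sum_{i:a\in A_i}p_i^tl_i^t$. For $t+1\le T$,*
$$1/H_a^t-1/H_a^{t+1}=(1+o(1))\,\nu_a^t.\tag{6}$$
*Consequently $u_i^t\le4$ and, with $\varepsilon_i=\max_{t\le T}|u_i^t-\varphi_i^t|$,*
$$\frac1N\sum_i\varepsilon_i=o(1),\qquad\frac1N\sum_{i:k\in S_i}u_i^t=c_k\varphi_k^t+o(1).\tag{7}$$

*Proof.* Write $H=H_a^t$, $H^+=H_a^{t+1}$, $\nu=\nu_a^t\le12\eta$ and $\theta=6/\sqrt{2\log J}$. By Lemma B.1(d), the first error in (5) is at most $\theta H$. Applying (2) to a maximizing filter gives $H^+\ge H+\nu(1-\theta)^2H^2$.

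For any filter with current value $h$, the next value is at most $h+\nu(|h|+\theta H)^2$. This expression increases with $h$ on $[-2R,2R]$, since $\nu R=o(1)$. Hence $H^+\le H+\nu(1+\theta)^2H^2$. In particular $H^+/H=1+o(1)$, and dividing $H^+-H$ by $HH^+$ gives (6).

Sum (6) over time and multiply by $H_a^0=\mu_a\sigma_0\|z_a\|\sqrt{2\log J}$, with $\mu_a$ as in Lemma B.1. We obtain
$$\varphi_a^t=(1+o(1))\,\mu_a\|z_a\|^3\sum_{i:a\in A_i}u_i^t.$$
For a noise patch, this reads $u_i^t=(1+o(1))\varphi_i^t/\mu_i$. For a feature, $\|z_k\|^3=\beta_k^3$. The remaining claims follow from Lemma B.1(d) and $1/(N\beta_k^3)\to c_k$. ∎

**Lemma A.3 (Error on one type).** *Fix a type $S$ and $\delta>0$.*

1. *If some $k\in S$ is learned at time $t$, the test error conditional on $S$ is $o(1)$.*
2. *If every $k\in S$ has $c_k>0$ and $\varphi_k^t\le1-\delta$, that error is $1/2+o(1)$.*

*Proof.* Let $\bar w_j=\Pi w_j^t/(\sigma_0\sqrt d)$. The test margin is distributed as
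$$\sum_{k\in S}M_k^t+\sigma_0^3Q,\qquad Q=\sum_j\langle\bar w_j,\zeta\rangle^3,\quad\zeta\sim\mathcal N(0,I_d).$$
The Gram matrix of the training noise has norm at most $2$. By (3), $\bar w_j$ has therefore moved by $O(R\sqrt N/(\sigma_0\sqrt d))=O(1/J)$ since initialization. With Lemma B.1(b), this gives $\langle\bar w_j,\bar w_{j'}\rangle=\mathbf 1_{j=j'}+O(1/J)$.

In case 1, the feature term is at least $J^{-3}-KJ^{-5}$ by (4), while $\sigma_0^3\,\mathbb E|Q|=O(J^{-5})$. Markov's inequality bounds the error by $O(J^{-2})$.

In case 2, $|h_{jk}^t|\le\sigma_0\beta_k(\log N)/\delta$ and $\beta_k^3=O(1/N)$. The feature term is thus $O(\sigma_0^3J\log^3N/N)=o(\sigma_0^3)$. Since $Q$ is symmetric, it suffices to show $\Pr[|Q|\le\epsilon]=O(\epsilon^{1/3})$.

Condition on the component of $\zeta$ orthogonal to $\bar w_1$. Then $Q$ is a cubic in one standard normal variable, with leading coefficient $1+O(1/J)\ge1/2$. If $|Q|\le\epsilon$, this variable lies within $(2\epsilon)^{1/3}$ of one of the three complex roots. That event has probability $O(\epsilon^{1/3})$. ∎

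*Proof of Theorem 3.4.* Take any sequence of instances, schedules and times with $d\to\infty$. It suffices to prove the bounds along a subsequence. Choose one along which:

- the average load of each type $S$ converges, to $u_S$;
- each $\varphi_k^t$ converges, to $\varphi_k$;
- the set $F$ of learned features is constant.

By (7), $u\in\mathcal P$ and $L_k(u)=c_k\varphi_k$. Hence $F\subseteq G(u)$, and every $k\notin G(u)$ has $c_k>0$ and $\varphi_k<1$. Lemma A.3 gives
$$\mathrm{err}(G(u))-o(1)\le\mathrm{Err}(W^t)\le\mathrm{err}(F)+o(1).\tag{8}$$
This proves the lower bound.

If the training loss is $o(1)$, all but $o(N)$ examples have a learned patch. For a type $S$ disjoint from $F$, that patch must be the noise, so (7) gives $u_S=1$. Thus $F$ is complete, and (8) proves the upper bound. ∎

### A.2 Proof of Theorem 3.5

**The training set is fitted.** We have $p_i^s=\Omega(1/N)$ and $u_i^t\le4$. So each $i$ has a time $s<t$ with $l_i^s=O(N/(\kappa t))=o(1)$. By (5) and monotonicity of the $M_a$, all margins at time $t$ tend to infinity uniformly. Hence the training loss is $o(1)$.

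**Loads before an example is fitted.** Let $Z^s$ be the normalizing constant of $p^s$, and define the clock
$$\tau(s)=\frac{\kappa g(0)}2\sum_{s'<s}\frac1{Z^{s'}}.$$
Let $\tau_k$ be the clock value when feature $k$ is first learned, with $\tau_k=\infty$ if it is not learned by time $t$. Let $t_i\le t$ be the first time at which some patch of example $i$ is learned. We may ignore the $o(N)$ examples with exceptional weights, because loads are bounded.

Before $t_i$, the margin of example $i$ is $o(1)$. Therefore
$$u_i^{t_i}=(1+o(1))\,q_{S_i}\tau(t_i).$$
If a feature of $i$ is learned at $t_i$, then $\tau(t_i)=\min_{k\in S_i}\tau_k$ and $u_i^{t_i}\le1+\varepsilon_i$. Otherwise its noise is learned at $t_i$, so $\tau(t_i)\le\min_{k\in S_i}\tau_k$ and $|u_i^{t_i}-1|\le\varepsilon_i+1/J$. In both cases,
$$\Big|u_i^{t_i}-\min\big\{1,\;q_{S_i}\min_{k\in S_i}\tau_k\big\}\Big|\le\varepsilon_i+o(1).\tag{9}$$

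**Loads afterwards.** Once feature $k$ is learned, $\varphi_k$ can grow by at most $1/J$. By (7), the examples containing $k$ then gain a total load of $o(N)$. Once noise patch $i$ is learned, $u_i$ grows by at most $2\varepsilon_i+1/J$. Thus $\sum_i(u_i^t-u_i^{t_i})=o(N)$.

**The limit.** Take a subsequence as in the proof of Theorem 3.4, along which each $\tau_k$ also converges in $[0,\infty]$. Keep the notation $\tau_k$ for the limits. By (9),
$$u_S=\min\{1,\;q_S\min_{k\in S}\tau_k\}.$$
If $u_S<1$, a minimizing $k$ belongs to $F\subseteq G(u)$. It satisfies $u_S/q_S=\tau_k\ge u_{S'}/q_{S'}$ for all $S'\ni k$. So every type with $u_S<1$ has a bottleneck in $F$, and Lemma B.2 gives $u=u(q)$.

If $u(q)$ is regular, it follows that $F=G(u)$. Both claims on the test error now follow from (8). ∎

In the regular case, the argument also gives $\tau_k=\max_{S\ni k}u_S/q_S$ for $k\in G(u)$. That is, each learned feature is learned at the clock time at which progressive filling makes it tight.

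### A.3 Proof of Theorem 3.6

Take $c$ as in Lemma B.3, and let $F$ be complete with witness $u$. Replace $F$ by a minimal subset that meets the same types. This preserves $\mathrm{err}(F)$ and the witness. By minimality, each $k\in F$ has a type $S^{(k)}$ with $S^{(k)}\cap F=\{k\}$.

The active constraints at $u$ are linearly independent, so we may prescribe their directional derivatives freely. Keep the constraints $L_k=c_k$ for $k\in F$ and $u_S=1$ for $S\cap F=\emptyset$, and move strictly inside all other active constraints. A small move gives $u'\in\mathcal P$ such that $u'>0$, $G(u')=F$, and $u'_S<1$ exactly for the types that meet $F$.

For weights $q=u'$, all ratios $u'_S/q_S$ equal $1$. Every type with $u'_S<1$ thus has a bottleneck, and $u(q)=u'$ by Lemma B.2.

Now take rational $q$ close to $u'$. By continuity, $G(u(q))\subseteq F$ and $u(q)_{S^{(k)}}<1$ for every $k\in F$. The type $S^{(k)}$ must have a bottleneck, and $k$ is the only candidate. Hence $G(u(q))=F$ and $u(q)$ is regular. Scaling $q$ to integers does not change $u(q)$, so Theorem 3.5 proves the first claim.

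Finally, take a point attaining $\mathrm{err}^\star$ and a coordinatewise maximal point of $\mathcal P$ above it. Tight features remain tight. By maximality, every type without a tight feature has $u_S=1$. So $\mathrm{err}^\star$ is attained by a complete set. ∎

### A.4 Proofs of Theorem 3.7 and Corollary 3.8

**No crossing.** Take $c$ as in Lemma B.3. Let $F$ be complete with witness $u$, let $u'\in\mathcal P$, and let $k\in G(u')$. We claim that $\mathcal S_k\subseteq\mathcal S_{k'}$ for some $k'\in F$.

Suppose not. Then $k\notin F$, and every support of a feature in $F$ that meets $\mathcal S_k$ is contained in it. Selecting the maximal ones, we write $\mathcal S_k$ as a disjoint union of supports $\mathcal S_{k'}$ with $k'\in F_0\subseteq F$, and a set $U$ of types disjoint from $F$. Then
$$c_k=L_k(u')\le\sum_{k'\in F_0}c_{k'}+\sum_{S\in U}\pi_S=L_k(u)\le c_k.$$
So constraint $k$ is active at $u$. Its normal is a combination of the normals of the active constraints indexed by $F_0$ and $U$, which contradicts Lemma B.3.

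The claim gives $\mathrm{err}(F)\le\mathrm{err}(G(u'))$ for every $u'\in\mathcal P$. Thus every complete set has error $\mathrm{err}^\star$, and the two bounds of Theorem 3.4 coincide. Ordinary GD reaches training loss $o(1)$ by Theorem 3.5.

**Crossing.** Let $\pi_1,\pi_{12},\pi_2>0$ be the probabilities of $\mathcal S_1\setminus\mathcal S_2$, $\mathcal S_1\cap\mathcal S_2$ and $\mathcal S_2\setminus\mathcal S_1$. For $c_1>0$, the function $b(x)=c_1x\pi_{12}/(\pi_1+x\pi_{12})$ is strictly increasing. Consider the nonempty open set defined by
$$0<c_1<\frac{\pi_2(\pi_1+\pi_{12})}\lambda,\qquad\pi_2+b(1)<c_2<\pi_2+b(\lambda),\qquad c_k>1\ \ (k>2).$$
Give weight $x\in\{1,\lambda\}$ to $\mathcal S_1\cap\mathcal S_2$ and weight $1$ to all other types. Features $k>2$ are never tight. Up to time $c_1/(\pi_1+x\pi_{12})$, all coordinates are below $\pi_2<\min\{1,c_2\}$. So the first event is that feature 1 becomes tight, at that time.

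The shared types then contribute $b(x)$ to $L_2$, and the remaining types can contribute at most $\pi_2$. For $x=1$, feature 2 never becomes tight. For $x=\lambda$, it becomes tight before the types in $\mathcal S_2\setminus\mathcal S_1$ reach $1$. Both endpoints are regular, as the types containing exactly one of the two features show. By Theorem 3.5, their errors differ by $\pi_2/2$. ∎

**The corollary.** Here $L_d(u)=L_e(u)+(1-\alpha)u_{\{d\}}$. The empty set is not complete, because $c_e<\alpha$.

If $c_d>c_e+1-\alpha$, feature $d$ is never tight. Then $\{e\}$ is the only complete set, and $\mathrm{err}^\star=(1-\alpha)/2$.

If $c_d<c_e+1-\alpha$, a witness for $\{e\}$ would violate constraint $d$. Then every complete set contains $d$ and has error $0$. In both cases, apply Theorem 3.4. ∎

### A.5 Proof of Theorem 4.1

For uniform weights, $\tau(t)=\kappa t/(2N)$. By the end of Appendix A.2, feature $e$ is learned at an iteration $t_e$ with $\tau(t_e)\to\tau_e$, and no other feature is learned by $t^*$.

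Since $l_i^s\le1/2+o(1)$, every load at time $t^*$ is at most $\tau^*+o(1)$. As $\tau^*<1$, (7) shows that only $o(N)$ noise patches are learned by then. Call the other examples *typical*. At times $s\le t^*$, a typical example has margin $\mathbf 1_{e\in S_i}M_e^s+o(1)$.

Let $\Lambda=\log(1/\sigma_0)$ and $M=M_e^{t^*}$. We first bound $M$ from below. By (6),
$$\sum_{t_e\le s<t^*}\nu_e^s\le2J.$$
The typical examples containing $e$ make each term $\Omega(\eta\beta_e^2e^{-M})$. Also $\eta(t^*-t_e)=\Omega(N/(\sigma_0\sqrt{\log J}))$ and $N\beta_e^2=\Omega(1)$. Hence $e^M=\Omega(1/(\sigma_0J\sqrt{\log J}))$. Since $JR\le\sigma_0^{-1/2}$, this gives $M\ge\Lambda/2$.

Next we bound the noise contributions from above. By (2), one step raises $M_i$ by $O(\eta JR^4l_i^s/N)=o(1)$, and $l_i^s=O(e^{-M_i^s})$. So $e^{M_i}$ grows by $O(\eta JR^4/N)$ per step. Since $t^*\le N/(\eta\sigma_0)$, we obtain $e^{M_i^{t^*}}=O(JR^4/\sigma_0)=O(\sigma_0^{-3})$, and thus $M_i^{t^*}\le4\Lambda$.

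After division by $M$, all margins therefore lie in $[-1,10]$, and typical margins are within $o(1)$ of $\mathbf 1_{e\in S_i}$. Each class has $\Omega(N)$ examples of both kinds. The partition according to $e$ has 2-means cost $o(N)$, so an optimal partition does too. Its centers must then tend to $0$ and $1$, and it assigns every typical example correctly. The cluster with smaller margins has higher loss. This proves the first assertion.

Now let $K=2$, and call the other feature $k$. If $k\in G(u(\mathbf 1))$, uniform training learns both features and is already optimal. Otherwise $c_k>\pi_{\{k\}}+\tau_e\pi_{\{e,k\}}$, where absent types have probability $0$.

Under the weights of USEFUL, the types $\{e\}$ and $\{e,k\}$ fill at the same speed, and the latter freezes no later than the former. Constraint $e$ then gives $u_{\{e,k\}}\le\tau_e$. So $k$ is still not tight, and by Theorem 3.5 the error does not decrease.

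Datasets B and C of Section 5 prove the remaining claims. In C, for instance, the upsampled filling makes feature 2 tight at time $0.4$, freezes type $\{3\}$ at time $0.5$, and makes feature 3 tight at time $0.55$. Then all types are frozen, and $4L_1=0.95<1$. ∎

### A.6 Proof of Proposition 4.2

We reduce from 3-SAT with $m$ distinct clauses. For each variable $x$, create features $x,\bar x,x^\circ$ with capacities $2/3,2/3,1$. Create types $\{x,x^\circ\}$ and $\{\bar x,x^\circ\}$, each of mass $1$. Each clause, viewed as a set of literals, is a type of mass $1/(7m)$. Dividing all masses and capacities by the total mass leaves $\mathcal P$ unchanged.

Given a satisfying assignment, put $u=2/3$ on the variable types of true literals, $u=1/3$ on those of false literals, and $u=0$ on the clauses. This point is feasible. All true literals and all features $x^\circ$ are tight, so $\mathrm{err}^\star=0$.

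Conversely, suppose $\mathrm{err}(G(u))=0$. Then every clause contains a tight literal. A tight literal forces its variable type to have $u\ge2/3-1/7>1/2$. Constraint $x^\circ$ therefore prevents $x$ and $\bar x$ from both being tight, and the tight literals extend to a satisfying assignment. ∎

## B Auxiliary Lemmas

**Lemma B.1 (Sample and initialization).** *Let $\mu_a=\max_j\langle w_j^0,z_a\rangle/(\sigma_0\|z_a\|\sqrt{2\log J})$. With probability $1-o(1)$, the following hold with deterministic error bounds.*

*(a) Each pair of a type $S$ and a label has empirical frequency $\pi_S/2+o(1)$.*

*(b) The Gram matrices of $(\xi_i)_i$ and of $(\Pi w_j^0/(\sigma_0\sqrt d))_j$ are entrywise within $O(\sqrt{R/d})=o(1/N)$ of the identity.*

*(c) $|\langle w_j^0,z_a\rangle|\le\sigma_0\|z_a\|\log N$ for all $j$ and $a$.*

*(d) $\mu_a\ge1/3$ for all $a$, $\mu_k=1+o(1)$ for every feature $k$, and $\frac1N\sum_i|1/\mu_i-1|=o(1)$.*

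*Proof.* Part (a) is the law of large numbers. Parts (b) and (c) follow from chi-square and Gaussian tail bounds and a union bound, since $J\le N\le\sqrt d$.

For (d), condition on the sample. Each $\mu_a\sqrt{2\log J}$ is the maximum of $J$ independent standard normals. Each of these exceeds $\sqrt{2\log J}/3$ with probability at least $J^{-1/4}$. Hence $\Pr[\mu_a<1/3]\le e^{-J^{3/4}}=o(1/N)$, and a union bound gives the first claim.

The $\mu_a$ have a common law, which converges to the point mass at $1$. This gives the second claim, and also $\mathbb E\min\{|1/\mu_i-1|,2\}\to0$. The truncation has no effect when $\mu_i\ge1/3$, so Markov's inequality gives the third. ∎

**Lemma B.2 (Fair points; cf. [15]).** *The point $u(q)$ is the only point of $\mathcal P$ at which every type with $u_S<1$ has a bottleneck. It is continuous in $(q,c)$. For each $q$, it is regular for almost every $c$.*

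*Proof.* The endpoint of progressive filling has the stated property. Suppose $u\ne u'$ both have it. Among the types on which they differ, choose $S$ minimizing $\min\{u_S,u'_S\}/q_S$, and say $u_S<u'_S$. Let $k$ be a bottleneck of $S$ at $u$.

If some $S'\ni k$ had $u'_{S'}<u_{S'}$, then $u'_{S'}/q_{S'}<u_S/q_S$, contrary to the choice of $S$. Hence $L_k(u')>L_k(u)=c_k$, which is impossible. This proves uniqueness.

The bottleneck property passes to limits of $(u,q,c)$, so compactness and uniqueness give continuity.

Suppose regularity fails at a tight feature $k$. Then $u(q)$ retains the bottleneck property when constraint $k$ is deleted, so it is the fair point of the reduced system. Therefore $c_k=L_k(u(q))$ equals a continuous function of the other capacities. The union of these $K$ graphs has measure zero. ∎

**Lemma B.3 (Generic capacities).** *For $c$ outside finitely many hyperplanes, the constraints active at any point of $\mathcal P$ have linearly independent normals.*

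*Proof.* Box constraints that are active at the same point concern distinct coordinates. So any linear relation among active normals involves a feature constraint. Applying the relation to the right-hand sides gives a nontrivial affine equation in $c$. The normals do not depend on $c$, so it suffices to fix one relation for each of the finitely many dependent sets of constraints. ∎
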